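\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCi}{\ensuremath{\mathcal{ALC}\iota}}
\newcommand{\ALCil}{\ensuremath{\mathcal{ALC}\iota_L}}
\newcommand{\ALCig}{\ensuremath{\mathcal{ALC}\iota_G}}
\newcommand{\EXPT}{\textup{\textsc{ExpTime}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Local versus Global Definite Descriptions:\\ Optimal Translations and Definability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
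A definite description singles out an object by a property that nothing else has. Sochański, Wałęga, and Zawidzki extended \ALC{} with local descriptions (\ALCil), global descriptions (\ALCig), and both (\ALCi). They showed that $\ALCil<\ALCig=\ALCi$ in expressive power, obtaining the inclusions from an exponential translation.

In this paper, we determine the cost of equivalence-preserving translations in both directions, measuring a concept by the size of its syntax tree. Every \ALCi{} concept of size $n$ has an equivalent \ALCig{} concept of size at most $n^{(1/2+o(1))\log n/\log\log n}$. This is optimal, including the constant $1/2$, already for \ALCil{} concepts with one role name over finite interpretations. Conversely, we characterise the \ALCi{} concepts that have an \ALCil{} equivalent and show that recognising them is \EXPT-complete. When such an equivalent exists, its worst-case size is $2^{2^{\Theta(n)}}$ with two or more role names, and $2^{\Theta(n)}$ with one.
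\end{abstract}

\section{Introduction}

Definite descriptions (DDs) are phrases such as ``the capital of Poland,'' which refer to an object by stating a property unique to it. Their logical analysis goes back to \citet{russell}. In description logics, \citet{artale} studied \emph{local} DDs $\{\iota C\}$, which hold at an individual if it is the only instance of $C$. In modal logic, \citet{wz} studied \emph{global} DDs, written here as $\iota C.D$, which hold everywhere if $C$ has exactly one instance and this instance satisfies $D$.

\citet{swz} compared the two constructs. They added local DDs, global DDs, or both to \ALC{}, obtaining \ALCil, \ALCig, and \ALCi, and proved that
\begin{equation}\label{eq:source}
\ALCil<\ALCig=\ALCi
\end{equation}
in expressive power. The inclusions come from rewriting $\{\iota C\}$ as $C\sqcap\iota C.\top$. This duplicates $C$, so on nested DDs the translation is exponential. Their polynomial alternative needs fresh names and new axioms, and gives a conservative extension rather than an equivalent concept. Strictness is witnessed by the concept $\iota A.\top$.

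Two questions remain: how expensive is it to eliminate local DDs, and when can global DDs be eliminated? We are not aware of any earlier subexponential translation, superpolynomial lower bound, or definability criterion for these logics. Work on modal succinctness might suggest that the exponential translation is optimal. An exponential cost is unavoidable, for instance, when eliminating unions of modalities \citep{french} or bi-implication \citep{bks}, whose definitions also duplicate their arguments. For local DDs, however, the cost turns out to lie strictly between polynomial and exponential.

We strengthen both parts of~\eqref{eq:source}. Throughout, size means the size of the syntax tree, with no sharing of subconcepts. Our results are the following.
\begin{itemize}
\item We translate \ALCi{} concepts of size $n$ into equivalent \ALCig{} concepts of size at most $n^{(1/2+o(1))\log n/\log\log n}$ (Section~\ref{sec:upper}).
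\item We prove a matching lower bound, with the same constant $1/2$. It holds for \ALCil{} concepts with one role name and no concept names, even if equivalence is required only over finite interpretations (Section~\ref{sec:lower}).
\item We characterise the \ALCi{} concepts expressible in \ALCil{}, and show that deciding this property is \EXPT-complete (Section~\ref{sec:def}).
\item For these concepts, the optimal translation into \ALCil{} has size $2^{2^{\Theta(n)}}$ with two or more role names, and $2^{\Theta(n)}$ with one. DDs nested to depth two always suffice and are sometimes necessary (Section~\ref{sec:def}).
\end{itemize}

\section{Description Logics with Definite Descriptions}

\paragraph{Syntax}
We use the logics of \citet{swz}. With $A$ ranging over concept names and $r$ over role names, \ALCi{} \emph{concepts} are given by
\[
C ::= \top\mid\bot\mid A\mid\neg C\mid C\sqcap C\mid C\sqcup C\mid\exists r.C\mid\{\iota C\}\mid\iota C.C .
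\]
The concept $D$ is the \emph{body} of the local DD $\{\iota D\}$ and of the global DD $\iota D.E$. The fragments \ALCil{} and \ALCig{} admit only local and only global DDs, respectively, and \ALC{} admits neither. We write $\forall r.C$ for $\neg\exists r.\neg C$, and $C\oplus D$ for $(C\sqcap\neg D)\sqcup(\neg C\sqcap D)$.

The \emph{size} $|C|$ is the number of nodes in the syntax tree of $C$, with abbreviations expanded. Counting symbols instead, or treating $\top,\bot,\sqcup$ as abbreviations, changes sizes by at most a constant factor. Logarithms are binary.

\paragraph{Semantics}
An interpretation $\I$ has a non-empty domain $\Delta^\I$, and assigns sets to concept names and binary relations to role names. The Boolean constructs have their usual meaning, and $(\exists r.C)^\I$ consists of the individuals with an $r$-successor in $C^\I$. Moreover,
\[
\{\iota C\}^\I=\begin{cases}C^\I&\text{if }|C^\I|=1,\\ \emptyset&\text{otherwise,}\end{cases}
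\qquad
(\iota C.D)^\I=\begin{cases}\Delta^\I&\text{if }|C^\I|=1\text{ and }C^\I\subseteq D^\I,\\ \emptyset&\text{otherwise.}\end{cases}
\]
Concepts are \emph{equivalent} if they have the same extension in every interpretation. When $\I$ is fixed, we identify concepts with their extensions, and let $[C]$ be $1$ if $C$ is non-empty and $0$ otherwise. A \emph{test} is a Boolean combination of global DDs, so its extension is $\Delta^\I$ (true) or $\emptyset$ (false). An \emph{ontology} is a finite set of inclusions $C\sqsubseteq D$ and assertions $a:C$, with the standard semantics.

A \emph{cover} is a surjection $\pi\colon\Delta^\J\to\Delta^\I$ that preserves and reflects concept names and, for all $r$ and $d$, maps the $r$-successors of $d$ onto those of $\pi(d)$. An individual of $\J$ is a \emph{twin} if another individual has the same image.

\begin{lemma}\label{lem:cover}
If $\pi$ is a cover, then $E^\J=\pi^{-1}(E^\I)$ for every \ALC{} concept $E$. Moreover, no twin is the only instance of an \ALCi{} concept in $\J$.
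\end{lemma}
\begin{proof}
The first claim is the usual bisimulation invariance of \ALC. For the second, every \ALCi{} concept has the same extension in $\J$ as some \ALC{} concept: working from the inside out, replace each $\{\iota D\}$ by $D$ or $\bot$, and each global DD by $\top$ or $\bot$. Its extension is therefore a preimage under $\pi$.
\end{proof}

\section{Eliminating Local Descriptions}\label{sec:upper}

In this section, we construct the translation into \ALCig. We first treat DDs nested along a single path, then nestings with few branches, and finally arbitrary concepts.

\begin{definition}
A \emph{link} is a DD $G(X)$ of the form $\{\iota F(X)\}$ or $\iota F(X).F'(X)$, where $F$ and $F'$ are \ALCig{} concepts, and the placeholder $X$ occurs at most once in $G$ and not inside any DD of $F$ or $F'$. We put
\begin{align*}
U_G(X)&:=\iota F(X).\top, & \widehat G(X)&:=F\big(X\sqcap\neg U_G(\bot)\big) &&\text{if $G$ is local,}\\
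U_G(X)&:=G(X), & \widehat G(X)&:=\top &&\text{if $G$ is global.}
\end{align*}
\end{definition}

Both $U_G$ and $\widehat G$ are in \ALCig, and $U_G(Z)$ tests whether $G(Z)$ is non-empty. The concept $\widehat G$ contains $X$ at most once, and $|\widehat G|\le 3|G|$. The next lemma shows that $\widehat G$ tracks the only possible non-empty value of $G$, although it never inspects whether its argument is a singleton.

\begin{lemma}\label{lem:link}
In any interpretation, if $Z\in\{\emptyset,Y\}$, then $G(Z)\in\{\emptyset,\widehat G(Y)\}$.
\end{lemma}
\begin{proof}
This is immediate for global $G$. Let $G$ be local and $G(Z)\ne\emptyset$, so that $G(Z)=F(Z)$ is a singleton. Since $X$ occurs at most once in $F$, and only under $\neg,\sqcap,\sqcup,\exists r$, the map $F$ is monotone or antitone. Hence $F(\emptyset)$ and $F(Z)$ are comparable under inclusion. If $F(\emptyset)$ is a singleton, it follows that $F(Z)=F(\emptyset)=\widehat G(Y)$. Otherwise $Z\neq\emptyset$, so $Z=Y$, and $\widehat G(Y)=F(Y)=F(Z)$.
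\end{proof}

A \emph{chain} of length $\ell\ge1$ is a sequence $H=(G_1,\dots,G_\ell)$ of links. We write
\[
H(X):=G_\ell(\cdots G_1(X)\cdots),\qquad
\widehat H(X):=\widehat G_\ell(\cdots\widehat G_1(X)\cdots),\qquad
\|H\|:=\textstyle\sum_i|G_i| .
\]
Iterating Lemma~\ref{lem:link} gives
\begin{equation}\label{eq:cand}
H(\bot)\in\{\emptyset,\widehat H(\bot)\}.
\end{equation}
It remains to test whether $H(\bot)$ is empty. We do so by halving the chain, in the manner of formula balancing \citep{spira,brent}. Balancing is also combined with monotonicity in the work of \citet{bks} on changes of Boolean basis in modal logic.

\begin{lemma}\label{lem:chain}
For each chain $H$ of length $\ell$ there is an \ALCig{} test $\beta_H$ of size $O(\ell\log(2\ell)\,\|H\|)$ such that $[\beta_H]=[H(\bot)]$ in every interpretation.
\end{lemma}
\begin{proof}
For an \ALCig{} concept $Y$, let $Y_0:=Y$ and $Y_i:=\widehat G_i(Y_{i-1})$, and define the test
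\[
\alpha_H(Y):=\bigsqcap_{i=1}^{\ell}\big(U_{G_i}(Y_{i-1})\oplus U_{G_i}(\bot)\big).
\]
As $|Y_i|\le|Y|+3\|H\|$, its size is $O(\ell\,(|Y|+\|H\|))$.

Fix an interpretation, and let $a_i$ be the truth value of the $i$th conjunct. For $Z\in\{\emptyset,Y\}$, put $Z_0:=Z$ and $Z_i:=G_i(Z_{i-1})$. Lemma~\ref{lem:link} gives $Z_{i-1}\in\{\emptyset,Y_{i-1}\}$, and considering whether $Z_{i-1}$ is empty yields
\[
[Z_i]\equiv[U_{G_i}(\bot)]+a_i\,[Z_{i-1}]\pmod 2 .
\]
The coefficients do not depend on $Z$. Subtracting the same recurrence for the input $\emptyset$, we obtain
\begin{equation}\label{eq:affine}
[H(Z)]\equiv[H(\bot)]+[\alpha_H(Y)]\,[Z]\pmod 2\qquad\text{for }Z\in\{\emptyset,Y\}.
\end{equation}

If $\ell=1$, let $\beta_H:=U_{G_1}(\bot)$. Otherwise, let $H'$ consist of the first $\lceil\ell/2\rceil$ links and $H''$ of the others, and let
\[
\beta_H:=\beta_{H''}\oplus\Big(\beta_{H'}\sqcap\alpha_{H''}\big(\widehat{H'}(\bot)\big)\Big).
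\]
This is correct by \eqref{eq:cand} for $H'$ and \eqref{eq:affine} for $H''$. For an absolute constant $c\ge2$ we have $|\beta_H|\le2|\beta_{H'}|+2|\beta_{H''}|+c\ell\|H\|$. Since $\|H'\|+\|H''\|=\|H\|$, induction on $j$ gives $|\beta_H|\le c(j+1)2^j\|H\|$ whenever $\ell\le2^j$.
\end{proof}

Call an occurrence of a DD \emph{active} if it is local or contains a local DD. The active occurrences in a concept form a forest under nesting, with the outermost ones as roots. We write $C_v$ for the subconcept of $C$ at an occurrence $v$.

\begin{lemma}\label{lem:tree}
If the forest of active DDs of $C$ has $d\ge1$ nodes and at most $k$ leaves, then $C$ is equivalent to an \ALCig{} concept of size $O(4^k d\log(2d)\,|C|)$.
\end{lemma}
\begin{proof}
A \emph{head} is a node that is a root or has a sibling. The \emph{path} of a head $v$ descends from $v$ until it reaches a node with no children or with at least two children. The children $w_1,\dots,w_l$ of that node are again heads. These paths partition the forest. There are fewer branching nodes than leaves, so there are fewer than $2k$ heads.

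For each map $g$ from heads to $\{0,1\}$, we define a chain $H_v^g$ and an \ALCig{} concept $R_v^g$, bottom-up. The first link of $H_v^g$ is the DD at the bottom of the path of $v$, with each $C_{w_j}$ replaced by $R_{w_j}^g$. The further links are the other DDs on the path, in ascending order, each with its only child replaced by $X$. These are links, because an inactive DD contains no active one. Let $R_v^g:=\widehat{H_v^g}(\bot)$ if $g(v)=1$, and $R_v^g:=\bot$ otherwise.

The first link $G_1$ does not contain $X$, so $|\widehat G_1|\le|G_1|$. Consequently both $\|H_v^g\|$ and $|R_v^g|$ are at most
\[
6\Big(|C_v|-\sum_j|C_{w_j}|\Big)+\sum_j|R_{w_j}^g|,
\]
which by induction is at most $6|C_v|$.

Let $\gamma_v^g$ be $\beta_{H_v^g}$ if $g(v)=1$, and its negation otherwise. Let $C[g]$ be $C$ with each root $v$ replaced by $R_v^g$. The required concept is
\[
\bigsqcup_g\Big(C[g]\sqcap\bigsqcap_{v\text{ a head}}\gamma_v^g\Big).
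\]
There are fewer than $4^k$ maps $g$, and the lengths of the chains sum to $d$. Lemma~\ref{lem:chain} thus gives the size bound.

For correctness, fix an interpretation, and call $g$ \emph{right at $v$} if $g(v)=[C_v]$. Suppose that $g$ is right at all heads strictly below $v$. By induction, using \eqref{eq:cand}, we have $R_w^g=C_w$ for each such head $w$, and therefore $H_v^g(\bot)=C_v$. So $\gamma_v^g$ is true exactly when $g$ is right at $v$, in which case $R_v^g=C_v$. The disjunct for the map that is right everywhere thus has the extension of $C$. Every other disjunct is empty, since its test fails at a lowest head where $g$ is wrong.
\end{proof}

\begin{theorem}\label{thm:upper}
Every \ALCi{} concept of size at most $n$ can be effectively translated into an equivalent \ALCig{} concept of size at most $n^{(1/2+o(1))\log n/\log\log n}$, using no new concept or role names.
\end{theorem}
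\begin{proof}
Let $n$ be large and $k:=\lceil\log n/\log\log n\rceil$; this value stays fixed during the recursion. Given $C$ with $|C|\le n$, first translate recursively each maximal DD occurrence of size at most $|C|/k$. Call the result $C'$. Every active DD of $C'$ stems from a DD occurrence in $C$ of size greater than $|C|/k$. Hence the forest of $C'$ has at most $|C|$ nodes. It has fewer than $k$ leaves, since these stem from disjoint occurrences in $C$. If the forest is empty we are done, and otherwise we apply Lemma~\ref{lem:tree} to $C'$.

For real $x\le n$, let $\lambda(x)\ge1$ be the least factor bounding the growth in size on all inputs of size at most $x$. Then $\lambda(x)=1$ for $x<1$. For $1\le x\le n$ and an absolute constant $c$,
\[
\lambda(x)\le c\,4^k\log(2n)\cdot x\cdot\lambda(x/k).
\]
With $h:=\lfloor\log n/\log k\rfloor$, this gives
\[
\log\lambda(n)\le\sum_{j=0}^{h}\big(O(k+\log\log n)+\log n-j\log k\big)
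\le\frac{\log^2n}{2\log k}+O\Big(\frac{\log^2n}{(\log\log n)^2}\Big).
\]
The output has size at most $n\lambda(n)$, and $\log k=(1-o(1))\log\log n$.
\end{proof}

\section{Succinctness of Local Descriptions}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} is optimal. Our concepts follow a branch of a large tree, where each step is determined by which of many individuals have twins. A chain of local DDs inspects many individuals while mentioning the current position only once. A global DD inspects at most one individual and passes on a single bit, so the position must be recomputed many times. The construction is in the spirit of iterated oracle queries \citep{wilson} and pointer chasing \citep{nw}.

\subsubsection*{Construction}
Let $h$ be large, and put
\[
K:=\lceil3h\log h\rceil,\qquad q:=2K+1,\qquad m_t:=q^t\quad(1\le t\le h),\qquad\sigma:=m_1\cdots m_h .
\]
Since $\log q=(1+o(1))\log h$, we have $m_t\le2^{K/2}$ for all $t\le h$.

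Let $W_t:=\{0,1\}^{tK}$. The interpretation $\M$ has three kinds of individuals: \emph{marks} $c_1,\dots,c_K$; the \emph{words} in $W_0\cup\dots\cup W_h$, including the empty word $\epsilon$; and \emph{cells} $(x,j,i)$, for $1\le t\le h$, $x\in W_{t-1}$, $1\le j\le K$, and $1\le i\le m_t$. The cells with first component $x$ form the \emph{block} of $x$, and those with first components $x,j$ form its $j$th \emph{row}. All names are interpreted as empty, except for a role $r$ with the following edges, where $x\in W_{t-1}$ and $b\in\{0,1\}^K$:
\begin{gather*}
\epsilon\to c_K\to\dots\to c_1,\qquad
xb\to(x,j,m_t)\to\dots\to(x,j,1)\to x,\\
(x,j,1)\to c_j,\qquad xb\to c_j\ \text{ if }b_j=1 .
\end{gather*}
For an assignment $\xi$ of bits $\xi_z$ to cells $z$, obtain $\I_\xi$ by adding a copy of each cell with $\xi_z=1$. Let $\pi$ be the projection onto $\M$, and let $d\to e$ in $\I_\xi$ iff $\pi(d)\to\pi(e)$ in $\M$. Then $\pi$ is a cover. The assignment determines words $x_t\in W_t$ by
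\[
x_0:=\epsilon,\qquad x_t:=x_{t-1}b,\quad\text{where }b_j:=\bigvee_{i=1}^{m_t}\xi_{(x_{t-1},j,i)} .
\]

The concept $P_j:=(\exists r)^j.\top\sqcap\neg(\exists r)^{j+1}.\top$ says that the longest outgoing path has length $j$. In $\I_\xi$, therefore, $P_K$ defines $\epsilon$, and $P_{j-1}$ defines $c_j$ for $1\le j\le K$. Thus $A_j:=\exists r.P_{j-1}$ expresses the existence of an edge to $c_j$. We define \ALCil{} concepts by $C_0:=P_K$ and
\begin{gather*}
T_{t,j}^1:=\{\iota(A_j\sqcap\exists r.C_{t-1})\},\qquad T_{t,j}^{i+1}:=\{\iota\,\exists r.T_{t,j}^i\},\\
C_t:=(\exists r)^{m_t+1}.C_{t-1}\sqcap\bigsqcap_{j=1}^K\big(A_j\oplus\exists r.T_{t,j}^{m_t}\big).
\end{gather*}

\begin{lemma}\label{lem:concept}
For all $\xi$ and $t\le h$, we have $C_t^{\I_\xi}=\{x_t\}$. Moreover, $|C_h|\le2^{(1+o(1))h\log h}$.
\end{lemma}
\begin{proof}
The case $t=0$ is clear. Suppose that $C_{t-1}$ defines $x:=x_{t-1}$. The predecessors of $x$ are the cells $(x,j,1)$ and their copies. Following edges backwards, we see that the first conjunct of $C_t$ defines the set of all words $xb$ with $b\in\{0,1\}^K$. By induction on $i$, the concept $T_{t,j}^i$ defines $(x,j,i)$ if none of $(x,j,1),\dots,(x,j,i)$ is a twin, and is empty otherwise. Hence $\exists r.T_{t,j}^{m_t}$ holds at $xb$ iff the $j$th row of the block of $x$ has no twin. As $A_j$ holds at $xb$ iff $b_j=1$, the only instance of $C_t$ is $x_t$.

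For the size, $|C_0|=O(K)$ and $|C_t|\le q|C_{t-1}|+O(Km_t)$. So $|C_h|=O(hKq^h)$.
\end{proof}

\subsubsection*{Predictors}
The following notion captures what global DDs can compute on the interpretations $\I_\xi$.

\begin{definition}
A \emph{predictor} is a finite, possibly empty, rooted forest with the following data. Each node has a function that maps the values of its children to one of the expressions $0$, $1$, $\xi_z$, or $1-\xi_z$, for a cell $z$. The \emph{value} of the node is the value of the selected expression, and in the last two cases the node \emph{reads} $z$. A further function maps the values of the roots to a binary word, the \emph{output}.
\end{definition}

\begin{lemma}\label{lem:pred}
If an \ALCig{} concept $D$ with $s$ occurrences of DDs agrees with $C_h$ on every $\I_\xi$, then some predictor with $s$ nodes outputs $x_h$ for every $\xi$.
\end{lemma}
\begin{proof}
Take the forest of DD occurrences in $D$. Replacing the children of a node by their truth values turns it into $\iota F.F'$ with $F,F'$ in \ALC. By Lemma~\ref{lem:cover}, this DD is true in $\I_\xi$ iff $F^\M=\{z\}\subseteq (F')^\M$ for some $z$ that has not been copied. As $\M$ is fixed, its truth value is given by a constant or by $1-\xi_z$, and the choice of expression depends only on the values of the children. Likewise, the values of the roots turn $D$ into an \ALC{} concept $D'$ with $\pi^{-1}((D')^\M)=\{x_h\}$. So they determine $x_h$.
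\end{proof}

From now on the bits $\xi_z$ are independent and random. For a cell in the block of a word in $W_{t-1}$, let $\Pr[\xi_z=1]=p_t$, where $(1-p_t)^{m_t}=1/2$. We need an elementary direct product estimate for decision trees; see \citet{drucker} for general results of this kind.

\begin{lemma}\label{lem:rows}
Consider a $K\times m$ array of independent bits, each equal to $1$ with probability $p$, where $(1-p)^m=1/2$. A decision tree making at most $m/2$ queries outputs the disjunctions of all $K$ rows correctly with probability at most $2^{(1-K)/2}$.
\end{lemma}
\begin{proof}[Proof sketch]
The tree is unlikely to find many ones, and each row in which it finds none is guessed correctly with probability at most $2^{-1/2}$. The full proof is in the appendix.
\end{proof}

\begin{lemma}\label{lem:main}
Let $\delta_t:=\prod_{u=1}^t\big(10\log(2\sigma)/m_u\big)$. For $0\le t\le h$, a predictor with $s<\sigma$ nodes outputs $x_t$ with probability at most $(s+1)\delta_t$.
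\end{lemma}
\begin{proof}
We use induction on $t$. The case $t=0$ is trivial, as $\delta_0=1$. Let $t\ge1$, $m:=m_t$, and $\delta:=\delta_{t-1}$. Let the random variable $N$ count the nodes that read a cell in the block of $x_{t-1}$.

\smallskip\noindent\emph{Few nodes find the block.}
We use the heavy--light decomposition of \citet{st}. At each inner node, declare one child with a largest subtree \emph{heavy} and the others \emph{light}. Let $s_v$ be the total number of nodes in the subtrees of the light children of $v$. Passing from a light child to its parent at least doubles the size of the subtree. Each node is therefore counted in at most $\log\sigma$ of the numbers $s_v$, and $\sum_vs_v\le s\log\sigma$.

For a node $v$ and $a\in\{0,1\}$, define a predictor whose forest consists of the subtrees of the light children of $v$. Its output function finds the expression that $v$ would select if its heavy child (if any) had value $a$. If this expression reads the block of a word $x$, the output is $x$; otherwise it is $\epsilon$. Whenever $v$ reads the block of $x_{t-1}$, one of these two predictors outputs $x_{t-1}$. The induction hypothesis gives
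\begin{equation}\label{eq:EN}
\Ex[N]\le\sum_v2(s_v+1)\delta\le2s\delta\log(2\sigma).
\end{equation}

\smallskip\noindent\emph{Few reads do not suffice.}
Let $\omega$ record $x_{t-1}$ and all bits outside its block. For each $x\in W_{t-1}$, the event $x_{t-1}=x$ depends only on the blocks of shorter words. So, given $\omega$, the bits in the block of $x_{t-1}$ retain their original joint distribution. Evaluating the nodes in a fixed order, children before parents, then amounts to running a decision tree on this block.

Whether $N\ge1$ is determined by $\omega$, since the evaluation up to the first read in the block uses only $\omega$. If $N=0$, then $\omega$ determines the output as well. Call $\omega$ \emph{useful} if $N\ge1$, or if $N=0$ and the output begins with $x_{t-1}$. Truncating the output to length $(t-1)K$ gives another predictor with $s$ nodes, so the induction hypothesis yields
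\[
\Pr[\omega\text{ is useful}]\le\Ex[N]+(s+1)\delta .
\]
If $\omega$ is not useful, the output is not $x_t$. If it is useful, cut off the decision tree at depth $\lfloor m/2\rfloor$ and apply Lemma~\ref{lem:rows}. Given $\omega$, the probability that $N\le m/2$ and the output is $x_t$ is then at most $2^{(1-K)/2}\le2/m$. By Markov's inequality and~\eqref{eq:EN},
\begin{align*}
\Pr[\text{the output is }x_t]&\le\Pr[N>m/2]+\frac2m\big(\Ex[N]+(s+1)\delta\big)\\
&\le\frac{4\,\Ex[N]+2(s+1)\delta}{m}\le(s+1)\,\delta\,\frac{10\log(2\sigma)}{m}=(s+1)\delta_t.\qedhere
\end{align*}
\end{proof}

We can now prove our main result. Let $\tau(n)$ be the least number such that every \ALCi{} concept of size at most $n$ has an equivalent \ALCig{} concept of size at most $\tau(n)$.

\begin{theorem}\label{thm:main}
We have
\[
\tau(n)=n^{(1/2+o(1))\log n/\log\log n}.
\]
The lower bound holds already for \ALCil{} concepts with one role name and no concept names, and for equivalence over finite interpretations.
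\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Let an \ALCig{} concept with $s$ occurrences of DDs agree with $C_h$ on finite interpretations. Either $s\ge\sigma$, or Lemmas~\ref{lem:pred} and~\ref{lem:main} give $1\le(s+1)\delta_h$. In both cases $s+1\ge\sigma/(10\log(2\sigma))^h$. Since $\sigma=q^{h(h+1)/2}$,
\[
\log(s+1)\ge\tfrac12h(h+1)\log q-O(h\log h)=\big(\tfrac12+o(1)\big)h^2\log h .
\]
Fix $0<\eta<1$ and take $h:=\lfloor(1-\eta)\log n/\log\log n\rfloor$. For large $n$, Lemma~\ref{lem:concept} gives $|C_h|\le n$, while
\[
\log(s+1)\ge\Big(\frac{(1-\eta)^2}{2}-o(1)\Big)\frac{\log^2n}{\log\log n}.
\]
As $\eta$ is arbitrary, the lower bound follows.
\end{proof}

\section{Eliminating Global Descriptions}\label{sec:def}

We turn to the strict inequality in~\eqref{eq:source}, and determine exactly which concepts can be expressed with local DDs alone.

\begin{definition}
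Let $C$ be an \ALCi{} concept. An individual $d$ is a \emph{referent} of $C$ in $\I$ if $D^\I=\{d\}$ for the body $D$ of some DD in $C$. The \ALC{} concept $C^\bot$ results from replacing all outermost DDs of $C$ by $\bot$.
\end{definition}

Below, reachability refers to paths of length zero or more along role names that occur in $C$.

\begin{lemma}\label{lem:far}
Suppose that no referent of $C$ is reachable from $d$ in $\I$ within $4^{|C|}$ steps. Then there are $\J$ and $e$ such that no referent of $C$ is reachable from $e$ in $\J$, and $(\J,e)$ agrees with $(\I,d)$ on both $C$ and $C^\bot$.
\end{lemma}
\begin{proof}[Proof sketch]
The set of types realised at distance greater than $i$ from all referents is the same for two consecutive values of $i$. We add to $\I$ a disjoint component made of these types. The full proof is in the appendix.
\end{proof}

The next proofs use a device of \citet{wz}, also employed by \citet{swz}: once $D$ is known to be a singleton, a DD with body $D\sqcup E$ detects whether $E$ holds anywhere else.

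\begin{theorem}\label{thm:char}
For an \ALCi{} concept $C$ of size $n$, the following are equivalent:
\begin{enumerate}
\item $C$ is equivalent to an \ALCil{} concept;
\item $C$ and $C^\bot$ agree at every $(\I,d)$ such that no referent of $C$ is reachable from $d$.
\end{enumerate}
If they hold, there is an equivalent \ALCil{} concept with DDs nested to depth at most two and of size $2^{2^{O(n)}}$. The size is $2^{O(n)}$ if $C$ has at most one role name.
\end{theorem}
\begin{proof}
$(1\Rightarrow2)$ Let $L$ be an \ALCil{} concept equivalent to $C$, and let no referent be reachable from $d$ in $\I$. We may assume that role names not in $C$ are empty in $\I$. Let $\J$ extend $\I$ by a disjoint copy of the part reachable from $d$, and let $\J'$ extend $\I$ by a disjoint copy of all of $\I$. Both projections onto $\I$ are covers, and in both interpretations every individual reachable from $d$ is a twin. By Lemma~\ref{lem:cover}, no local DD holds at these individuals. So $L$ has, at both $(\J,d)$ and $(\J',d)$, the value of $L^\bot$ at $(\I,d)$. Hence $C$ has the same value at $(\J,d)$ and $(\J',d)$.

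In $\J'$ all DDs are empty, so this value is that of $C^\bot$ at $(\I,d)$. For the cover $\pi$ from $\J$, induction gives $E^\J=\pi^{-1}(E^\I)$ for all subconcepts $E$ of $C$. Indeed, no referent has been copied, so for a body $D$ the set $\pi^{-1}(D^\I)$ is a singleton iff $D^\I$ is. The common value is thus also that of $C$ at $(\I,d)$.

$(2\Rightarrow1)$ Let $g$ range over maps from the DD occurrences of $C$ to $\{0,1\}$. Call $g$ \emph{right} in $\I$ if $g(v)=[C_v]$ for all $v$. For an occurrence of a subconcept $E$, define the \ALC{} concept $E^g$ from the inside out. A DD $v$ with $g(v)=0$ becomes $\bot$. If $g(v)=1$, then $\{\iota D\}$ becomes $D^g$, and a global DD becomes $\top$. Put
\[
N_v^g:=\{\iota D^g\}\ \text{ if }C_v=\{\iota D\},\qquad
N_v^g:=\{\iota D^g\}\sqcap E^g\ \text{ if }C_v=\iota D.E .
\]
If $g$ is right at all DDs in $E$, then $E^g=E$ in $\I$. Considering an innermost error, we see that $g$ is right iff $g(v)=[N_v^g]$ for all $v$.

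At an instance of $\{\iota D\}$, the concept $S(D,N):=N\sqcup\neg\{\iota(D\sqcup N)\}$ holds iff $N$ is non-empty. With $D$ ranging over the occurrences of bodies in $C$, let
\[
V_g:=\bigsqcup_D\Big(\{\iota D^g\}\sqcap\bigsqcap_{g(v)=1}S(D^g,N_v^g)\sqcap\bigsqcap_{g(v)=0}\neg S(D^g,N_v^g)\Big).
\]
Then $V_g$ defines the set of referents if $g$ is right, and is empty otherwise. Let $Q_g^0:=V_g$ and $Q_g^{i+1}:=V_g\sqcup\bigsqcup_r\exists r.Q_g^i$, where $r$ ranges over the role names of $C$. With $Q_g:=Q_g^{4^n}$, put
\[
L:=\bigsqcup_g(Q_g\sqcap C^g)\ \sqcup\ \Big(C^\bot\sqcap\neg\bigsqcup_gQ_g\Big).
\]
If a referent is reachable within $4^n$ steps, then $L$ agrees with $C^g$ for the right $g$, and so with $C$. Otherwise $L$ agrees with $C^\bot$, which agrees with $C$ by Statement~2 and Lemma~\ref{lem:far}.

The DDs in $L$ are nested to depth at most two. There are at most $2^n$ maps $g$, and $|V_g|=O(n^3)$. If $C$ has $\rho\le n$ role names, then $Q_g$ has $1+\rho+\dots+\rho^{4^n}$ copies of $V_g$. Both size bounds follow.
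\end{proof}

For example, $\iota A.\top$ violates Statement~2 in an interpretation with two isolated individuals, exactly one of which is in $A$. This recovers $\ALCil<\ALCig$. Nesting depth two cannot be reduced to one:

\begin{example}\label{ex:depth}
Let $\I$ have domain $\{a,b\}$, no edges, $A^\I=\{a\}$, and $B^\I=\{b\}$. Let $\J$ add a copy of $b$. Then $\{\iota(A\sqcup\{\iota B\})\}$ holds at $a$ in $\J$ but not in $\I$. However, for $D$ in \ALC, the DD $\{\iota D\}$ holds at $a$, in either interpretation, iff $D$ holds at $a$ and fails at $b$. So \ALCil{} concepts without nested DDs do not distinguish $(\I,a)$ from $(\J,a)$.
\end{example}

We note that $\{(a,a)\}$ in this example is an \ALCil{} bisimulation in the sense of \citet[Def.~5]{swz}, whose condition on names ranges over \ALC{} concepts only. The invariance statement for \ALCil{} in their Theorem~6 therefore does not extend to nested DDs. Our proofs do not use that theorem.

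For the next result, we use two known facts. Satisfiability of \ALCi{} ontologies is in \EXPT{} \citep[Thm.~1]{swz}. Satisfiability of an \ALC{} concept with respect to an \ALC{} inclusion $\top\sqsubseteq T$ is \EXPT-hard \citep[see][Ch.~5]{baader}.

\begin{theorem}\label{thm:decide}
Deciding whether an \ALCi{} concept is equivalent to some \ALCil{} concept is \EXPT-complete. Hardness holds for \ALCig{} concepts with a single DD.
\end{theorem}
\begin{proof}
Let $R$ be a fresh concept name. Consider the ontology consisting of $a:R\sqcap(C\oplus C^\bot)$, of $R\sqsubseteq\forall r.R$ for each role name $r$ in $C$, and of $R\sqsubseteq\neg\{\iota D\}$ for each body $D$ in $C$. It has polynomial size, and it is satisfiable iff Statement~2 of Theorem~\ref{thm:char} fails. This gives the upper bound.

For hardness, given \ALC{} concepts $E$ and $T$, let $C:=E\sqcap\iota(A\sqcup\neg T).T$ with $A$ fresh. The DD is true iff $T$ holds everywhere and $A$ is a singleton. If $E$ is unsatisfiable with respect to $\top\sqsubseteq T$, then $C$ is equivalent to $\bot$. Otherwise, take two disjoint copies of a model of $\top\sqsubseteq T$ in which $E$ is non-empty. Choose an instance $d$ of $E$ in the first copy, and let $A$ be a singleton in the second. Then $C$ holds at $d$, $C^\bot$ does not, and no referent is reachable from $d$. By Theorem~\ref{thm:char}, $C$ has no \ALCil{} equivalent.
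\end{proof}

Finally, the size bounds of Theorem~\ref{thm:char} are optimal. We combine the usual binary counter with a count of role sequences, as in the lower bound for unions of modalities \citep{french}.

\begin{theorem}\label{thm:double}
For $\rho\in\{1,2\}$ and $n\ge1$, there is an \ALCig{} concept of size $O(n)$ with $\rho$ role names that has \ALCil{} equivalents, all of which have size at least $2^n-1$ if $\rho=1$, and at least $2^{2^n-1}$ if $\rho=2$.
\end{theorem}
\begin{proof}
Let $\Sigma$ be a set of $\rho$ role names and $m:=2^n-1$. Take concept names $B_1,\dots,B_n$ and $Z_1,\dots,Z_n$, and put $Z_0:=\top$. Let $T$ be the conjunction of $Z_n\sqcup\bigsqcup_{r\in\Sigma}\exists r.\top$ and, for $1\le i\le n$ and $r\in\Sigma$, the concepts
\[
\neg\big(Z_i\oplus(Z_{i-1}\sqcap B_i)\big),\qquad
\neg(B_i\oplus Z_{i-1})\sqcup\forall r.B_i,\qquad
(B_i\oplus Z_{i-1})\sqcup\forall r.\neg B_i .
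\]
If $T$ holds everywhere, then the number with binary digits $B_n,\dots,B_1$ increases by one modulo $2^n$ along every $\Sigma$-edge. Moreover, $Z_n$ marks the value $m$, and every individual with a smaller value has a successor. Let
\[
C:=\neg B_1\sqcap\dots\sqcap\neg B_n\sqcap\iota(Z_n\sqcup\neg T).T .
\]
From any instance of $C$, the unique instance of $Z_n$ is reachable, and it is a referent. Since $C^\bot$ is equivalent to $\bot$, Theorem~\ref{thm:char} shows that $C$ has an \ALCil{} equivalent. Let $L$ be any such equivalent.

The \emph{address} of an outermost DD occurrence in $L$ is the sequence of role names in the restrictions above it, read from the root. We claim that every $w\in\Sigma^m$ is an address. Take the path $0\to1\to\dots\to m$ with edges labelled by $w$, in which individual $i$ has counter value $i$ and $T$ holds everywhere. Let $\J_w$ consist of two disjoint copies of this path, and let $\I_w$ result from identifying their last individuals. Both cover the path. At the start of the first copy, $C$ holds in $\I_w$ and fails in $\J_w$.

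Suppose that $w$ is not an address. Every path from the start to a last individual is labelled by $w$. So evaluating $L$ at the start consults its outermost DDs only at other individuals. These are twins in both interpretations, and by Lemma~\ref{lem:cover} they satisfy no local DD. In both interpretations, $L$ thus takes the value of $L^\bot$ at the start of the single path, a contradiction. Hence $L$ has role depth at least $m$ and contains at least $\rho^m$ occurrences of DDs.
\end{proof}

\section{Conclusions}

We have refined the comparison $\ALCil<\ALCig=\ALCi$ in both directions. Local DDs can always be eliminated from a concept, and the worst-case size of the resulting syntax tree is $n^{(1/2+o(1))\log n/\log\log n}$. Whether global DDs can be eliminated is an \EXPT-complete question. When they can, the worst-case size is doubly exponential with two or more role names, and exponential with one. Thus, on the properties that both can express, each of \ALCil{} and \ALCig{} is superpolynomially more succinct than the other. Our lower bounds rely on the inability of \ALC{} to detect twins, so a natural next step is to study extensions with number restrictions.

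\appendix
\section*{Proof Details}

\subsection*{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
We may assume that no bit is queried twice. Condition on reaching a leaf at which $a$ ones have been seen. The unread bits remain independent, with their original distribution. At least $K-a$ rows contain no observed one, and each of them has between $m/2$ and $m$ unread bits. The disjunction of such a row is therefore $0$ with probability between $1/2$ and $2^{-1/2}$, independently of the other rows. Hence the answer at this leaf is correct with probability at most $2^{-(K-a)/2}\le2^{-K/2}\,2^a$.

Each query multiplies the conditional expectation of $2^{\text{number of ones seen}}$ by $(1-p)+2p=1+p$. By induction on the depth of the tree,
\[
\Ex[2^a]\le(1+p)^{m/2}\le(1-p)^{-m/2}=\sqrt2 .
\]
Averaging over the leaves gives the bound $2^{(1-K)/2}$.
\end{proof}

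\subsection*{Proofs for Section~\ref{sec:def}}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Let $n:=|C|$, and let $\Gamma$ be the set of subconcepts of $C$ and $C^\bot$. The \emph{type} of an individual of $\I$ is the set of members of $\Gamma$ that it satisfies. There are at most $4^n$ types. Let $\Delta_i$ be the set of individuals from which no referent is reachable within $i$ steps, and let $\Theta_i$ be the set of their types. Then $\Theta_0\supseteq\dots\supseteq\Theta_{4^n}$, and all these sets contain the type of $d$. So $\Theta_i=\Theta_{i+1}$ for some $i<4^n$. Call this set $\Theta$.

We turn $\Theta$ into an interpretation as in filtration \citep[Sec.~2.3]{brv}. A type satisfies the concept names that it contains. For a role name $r$ of $C$, there is an $r$-edge from $t$ to $t'$ if $\I$ has an $r$-edge from an individual of type $t$ to one of type $t'$. Let $\J$ be the disjoint union of $\I$ and this interpretation. We show by induction that, for all $E\in\Gamma$,
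\[
E^\J=E^\I\cup\{t\in\Theta\mid E\in t\}.
\]
Concept names and Boolean constructs are immediate.

\smallskip\noindent\textbf{Case} $E=\exists r.F$.\quad
The claim is clear on $\Delta^\I$. If $E\in t\in\Theta$, choose an individual of type $t$ in $\Delta_{i+1}$. It has an $r$-successor in $F^\I$, which lies in $\Delta_i$. The type of this successor belongs to $\Theta$, contains $F$, and is an $r$-successor of $t$. Conversely, if $t$ has an $r$-successor containing $F$, then the witnessing edge of $\I$ shows that $E\in t$.

\smallskip\noindent\textbf{Case} $E=\{\iota D\}$ or $E=\iota D.F$.\quad
Every member of $\Theta$ is the type of an individual that is not a referent. So if $|D^\I|\le1$, then no member of $\Theta$ contains $D$, and $D^\J=D^\I$. If $|D^\I|\ge2$, then also $|D^\J|\ge2$. For $E=\{\iota D\}$, it follows that $E^\J=E^\I$, and no member of $\Theta$ contains $E$. For $E=\iota D.F$, the induction hypothesis for $F$ shows that $E$ has the same truth value in $\I$ and $\J$; accordingly, it belongs to all types or to none.

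\smallskip
The last case also shows that $\J$ has the same referents as $\I$, so none of them is reachable from $\Theta$. The type of $d$, viewed as an individual of $\J$, is the required $e$.
\end{proof}

\end{document}
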